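# A Short Proof of the Approximation Ratio for the Discrete Team Decision Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cogill and Lall showed that, for two decision makers with finite observation and action sets and nonnegative rewards, a two-step algorithm attains at least $1/\min\{|U_1|,|U_2|\}$ of the optimal reward, where $U_1,U_2$ are the action sets. We prove this in one line, by reading a single sum in two orders. The proof rests on the same elementary facts as the earlier arguments, but needs neither intermediate estimates nor randomized decision rules. The same line, with a comparison of two areas, gives their ratio for nonnegative multimodular rewards.

**Key words.** team theory, approximation algorithms, double counting

**AMS subject classifications.** 93A14, 68W25

## 1. Introduction.

In a team decision problem, several decision makers share one reward, but each must act on a private observation. The subject goes back to Marschak [5]. Radner [6] showed that, for concave differentiable rewards and under technical conditions, a policy is optimal if no single decision maker can improve it. Finite problems behave differently: Tsitsiklis and Athans [7] proved them NP-hard even with two decision makers.

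Cogill and Lall [2] gave an approximation algorithm for the finite problem with two decision makers and nonnegative rewards. Their main result [2, Theorem 3.2] is that it achieves the ratio $1/\min\{|U_1|,|U_2|\}$. Their proof derives one estimate for each observation of each decision maker and then combines the estimates. They also remark that the proof becomes simpler if the second decision maker is regarded as starting from a uniformly random rule. That randomized argument is the simplest earlier proof we know, and it is the closest to ours.

Related arguments occur in the study of two-player games. Manurangsi and Moshkovitz [4, Lemma 2] analyze the same two steps for satisfiable projection games, by averaging and exchanging sums. Amr, Palazuelos, and Villanueva [1] compare the classical and nonsignalling values of games with nonnegative coefficients in terms of the number of outputs.

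This paper contains the following.

- For two decision makers and nonnegative rewards, we prove the main theorem of [2] at full strength with two inequalities and one identity. They place a number $B$, computed by the algorithm, between the optimal reward and $|U_2|$ times the reward achieved.
- For rewards that are also multimodular, we recover the ratio $1/2-1/(2\max\{|U_1|,|U_2|\})$ of [2, Theorem 4.6]. A triangle inside a convex polygon replaces the two auxiliary results used there.

The gain over the randomized argument is small. Our proof needs less setup, but it is a compression of the known reasoning and does not introduce a new mechanism.

Section 2 states the problem. Section 3 proves the main theorem and compares the proof with the earlier ones. Section 4 treats multimodular rewards.

## 2. Problem formulation.

Decision maker $i\in\{1,2\}$ observes an element of $Y_i$ and selects an action from $U_i$. A *policy* is a pair of decision rules $\gamma_i:Y_i\to U_i$.

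**Team Decision Problem.** *The data are nonempty finite sets $Y_1,Y_2,U_1,U_2$ and a reward $c:Y_1\times Y_2\times U_1\times U_2\to[0,\infty)$. The task is to maximize, over all policies,*

$$J(\gamma_1,\gamma_2)=\sum_{y_1,y_2}c(y_1,y_2,\gamma_1(y_1),\gamma_2(y_2)).$$

We write $J^*$ for the maximum. A probability distribution on the observations, if one is given, can be absorbed into $c$.

## 3. The approximation algorithm.

The following algorithm is due to Cogill and Lall. Ties may be broken in any way.

**Algorithm 3.1.**

1. *For each $y_1$, take $\gamma_1(y_1)$ to be a $u_1$ that maximizes $\sum_{y_2,u_2}c(y_1,y_2,u_1,u_2)$.*
2. *For each $y_2$, take $\gamma_2(y_2)$ to be a $u_2$ that maximizes $\sum_{y_1}c(y_1,y_2,\gamma_1(y_1),u_2)$.*

The decision makers can be numbered in either order. Numbering them so that $|U_2|\le|U_1|$ gives [2, Algorithm 3.1], and numbering them so that $|U_2|\ge|U_1|$ gives [2, Algorithm 4.3].

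**Theorem 3.2.** *For a nonnegative reward, every output of Algorithm 3.1 satisfies $J^*\le|U_2|\,J(\gamma_1,\gamma_2)$. In particular, with the numbering $|U_2|\le|U_1|$,*

$$J(\gamma_1,\gamma_2)\ge\frac{J^*}{\min\{|U_1|,|U_2|\}}.$$

*Proof.* For every policy $(\delta_1,\delta_2)$,

$$J(\delta_1,\delta_2)\;\le\;\sum_{y_1}\max_{u_1}\sum_{y_2,u_2}c(y_1,y_2,u_1,u_2)\;=\;\sum_{y_2,u_2}\Big[\sum_{y_1}c(y_1,y_2,\gamma_1(y_1),u_2)\Big]\;\le\;|U_2|\,J(\gamma_1,\gamma_2).\tag{3.1}$$

The first inequality holds because taking $u_1=\delta_1(y_1)$ gives a sum of nonnegative terms that includes every term of $J(\delta_1,\delta_2)$. The equality is step 1. The last inequality is step 2: replacing $u_2$ by $\gamma_2(y_2)$ does not decrease the bracket. ∎

To compare this with the randomized argument suggested in [2], let $\rho$ be the rule that draws $u_2$ uniformly. That argument extends $J$ to randomized rules, recognizes step 1 as a best response to $\rho$, and checks that step 2 does at least as well as any randomized rule. It then concludes that

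$$J(\gamma_1,\gamma_2)\ge J(\gamma_1,\rho)\ge J(\delta_1,\rho)\ge J(\delta_1,\delta_2)/|U_2|.$$

The middle quantity of (3.1), which we call $B$, equals $|U_2|\,J(\gamma_1,\rho)$, so the two proofs are closely related. In (3.1), however, the preparation is unnecessary. The two expressions for $B$ are built directly from the sums that the two steps maximize.

Both proofs use three facts: nonnegativity, step 1, and step 2. In (3.1) each is used exactly once, and no proof can omit any of them. To see this, let $Y_1,Y_2$ be singletons and $U_1=U_2=\{1,2\}$, and consider the rewards

$$\begin{pmatrix}0&0\\1&-2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\1&0\end{pmatrix},$$

with rows indexed by $u_1$. Both have $J^*=1$. For the first, which has a negative entry, the algorithm earns $0$. For the second, replacing either step by an arbitrary choice can earn $0$.

Two further facts can be read from (3.1). First, $B$ is the sum of the maxima found in step 1, so each run supplies an upper bound on $J^*$ for its own instance.

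Second, the first inequality remains valid if $\delta_2$ depends on both $y_1$ and $y_2$. The ratio $1/|U_2|$ therefore holds even against a team whose second member sees both observations. Against such a team no algorithm can guarantee more. Indeed, let $Y_1=U_2$, let $Y_2$ be a singleton, and let $c$ be $1$ when $u_2=y_1$ and $0$ otherwise. Every policy earns $1$, while the better informed team earns $|U_2|$.

## 4. Approximation ratio for multimodular rewards.

Now let $U_i=\{1,\dots,|U_i|\}$ and write $m=|U_2|$. We use the term *multimodular* in the sense of [2].

**Definition 4.1.** *The reward $c$ is multimodular if, for each $y_1,y_2$, the function $c(y_1,y_2,\cdot,\cdot)$ agrees on $U_1\times U_2$ with a concave function.*

Only concavity in $u_2$ is needed below, and only the first inequality of (3.1) changes. We use the classical triangle argument showing that a nonnegative concave function on an interval is at most twice its mean, a bound associated with Favard [3]. The same triangle is summed term by term in [2, Theorem 4.5].

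**Theorem 4.2.** *Suppose that $c$ is nonnegative and that each sequence $u_2\mapsto c(y_1,y_2,u_1,u_2)$ is concave, meaning that its successive differences are nonincreasing. Then every output of Algorithm 3.1 satisfies*

$$J(\gamma_1,\gamma_2)\ge\frac{m-1}{2m}\,J^*.$$

*In particular, for a nonnegative multimodular reward and the numbering $|U_2|\ge|U_1|$,*

$$J(\gamma_1,\gamma_2)\ge\Big(\frac12-\frac{1}{2\max\{|U_1|,|U_2|\}}\Big)J^*.$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Let $f(1),\dots,f(m)$ be a nonnegative concave sequence. The region between $[1,m]$ and the graph of its piecewise linear interpolant is convex. For each $j$, it therefore contains the triangle with vertices $(1,0)$, $(m,0)$, and $(j,f(j))$. Comparing areas gives

$$\frac{m-1}{2}f(j)\le\sum_{u=1}^{m}f(u)-\frac{f(1)+f(m)}{2}\le\sum_{u=1}^{m}f(u).$$

Given a policy $(\delta_1,\delta_2)$, apply this with $f=c(y_1,y_2,\delta_1(y_1),\cdot)$ and $j=\delta_2(y_2)$, and sum over $y_1,y_2$. Together with the last inequality of (3.1), this yields

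$$\frac{m-1}{2}J(\delta_1,\delta_2)\le\sum_{y_1}\sum_{y_2,u_2}c(y_1,y_2,\delta_1(y_1),u_2)\le B\le m\,J(\gamma_1,\gamma_2).$$

A multimodular reward is concave in each action separately, so the hypothesis holds under either numbering. Choosing $m=\max\{|U_1|,|U_2|\}$ gives the second claim. ∎

## 5. Conclusions.

For two decision makers and nonnegative rewards, both guarantees of Cogill and Lall follow from the number $B$. Read in the order of step 1, it is at least $J^*$, and at least $(|U_2|-1)J^*/2$ when the reward is concave in $u_2$. Read in the order of step 2, it is at most $|U_2|$ times the reward achieved. The algorithm and the ratios are those of [2]; the contribution here is a shorter derivation.

## REFERENCES

[1] A. Amr, C. Palazuelos, and I. Villanueva, *Optimal non-signalling violations via tensor norms*, arXiv:1904.02071, 2019.

[2] R. Cogill and S. Lall, *An approximation algorithm for the discrete team decision problem*, SIAM J. Control Optim., 45 (2006), pp. 1359–1368.

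[3] J. Favard, *Sur les valeurs moyennes*, Bull. Sci. Math., 57 (1933), pp. 54–64.

[4] P. Manurangsi and D. Moshkovitz, *Improved approximation algorithms for projection games*, arXiv:1408.4048, 2014.

[5] J. Marschak, *Elements for a theory of teams*, Management Science, 1 (1955), pp. 127–137.

[6] R. Radner, *Team decision problems*, Ann. Math. Statist., 33 (1962), pp. 857–881.

[7] J. Tsitsiklis and M. Athans, *On the complexity of decentralized decision making and detection problems*, IEEE Trans. Automat. Control, 30 (1985), pp. 440–446.
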